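# The exact strength of block disjunctions in inclusion logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block disjunction splits a team according to the values of a variable. It has a lax and a strict form. We determine what each occurrence adds to inclusion logic with anonymity and constancy atoms, over finite structures with at least two elements. Sentences with at most $a$ strict and $b$ lax block disjunctions define exactly the properties obtained by guessing a colouring of the universe with $2^a3^b$ colours and checking it in least fixed point logic. These fragments form a strict chain, ordered by $2^a3^b$, already on graphs. The same number is the optimal exponential base for translations into disjunctions of Horn, dual-Horn, 2-CNF or affine formulas and, under the strong exponential time hypothesis, for model checking. In particular, the polynomial time bound previously stated for this logic fails unless P = NP. We identify the outermost patterns of connectives for which it does hold.

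## 1 Introduction

A language for describing data should come with an account of what each of its operators costs. In team semantics a formula is evaluated on a set of assignments, and much depends on how that set may be split and extended. Under the usual lax semantics, inclusion logic [Galliani, 2012] has the power of least fixed point logic (LFP) on finite structures [Galliani and Hella, 2013]. Under the strict semantics it has the power of existential second-order logic [Galliani et al., 2013].

Motivated by horizontal decompositions of databases, Durand, Kontinen and Väänänen [2022] introduced the *block disjunction* $\vee^b_x$, which keeps together the assignments that agree on $x$. We call it *lax*, to distinguish it from their *strict* variant $\vee_x$, whose two sides may not overlap. They add the lax connective to inclusion logic with anonymity and constancy atoms, and state that model checking remains in polynomial time. As Example 2 shows, however, a quantifier-free formula of this logic expresses 3-colourability. So the connective does add something. We ask how much one occurrence adds, and how several occurrences combine.

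The closest earlier results measure other resources. Inclusion logic has a hierarchy by arity under the lax semantics [Hannula, 2018], and one by the number of universal quantifiers under the strict semantics [Hannula and Kontinen, 2015]. Choosing a disjunct on the basis of specified variables goes back to partially ordered connectives [Sandu and Väänänen, 1992; Ebbing et al., 2017]. Unary exclusion atoms capture monadic NP [Rönnholm, 2019], in which the number of set quantifiers gives a strict hierarchy [Otto, 1995]. The team logics in the last two lines of work are downward closed, and for downward closed operands the two block disjunctions agree. With inclusion atoms they differ, and it is the lax one that is stronger.

**Contributions of the paper.** We assign a *weight* to each formula by one arithmetic rule per connective. A lone strict block disjunction weighs 2 and a lone lax one weighs 3. On finite structures of size $n\ge2$ we prove the following.

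- Each pattern of connectives of weight $q$, placed under quantifiers and beside a conjunct, has exactly the power of guessing a $q$-colouring of the universe (Theorem 6).
- Each increase in weight adds expressive power, already for sentences on graphs (Theorem 12). Thus a lax block disjunction is worth exactly $\log_23$ strict ones.
- Formulas of weight $q$ translate into disjunctions of $q^nn^{O(1)}$ dual-Horn formulas. For $n\ge q$, some need $q^{n-1}/2$ disjuncts, even if Horn, 2-CNF and affine disjuncts are also allowed (Theorem 14).
- Model checking takes time $q^nn^{O(1)}$, and the base is optimal under the strong exponential time hypothesis. On ordered structures, weight $q$ captures polynomial time with $n\log_2q$ nondeterministic bits (Theorem 15).
- A pattern used at the top of a formula either keeps model checking in polynomial time or admits NP-complete instances, according to a simple syntactic test (Theorem 16).

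**Organization of the paper.** Section 2 gives the definitions and the counterexample. Section 3 introduces weights and proves that they are exact. Section 4 derives the hierarchy and the complexity results.

## 2 Preliminaries

### 2.1 Syntax and semantics

Structures are finite and relational, and have at least two elements. The universe of $\mathfrak A$ is $A$, and $n=|A|$. A *team* $X$ is a set of assignments into $A$ with a common finite domain. We write $X(\bar x)=\{s(\bar x):s\in X\}$. Formulas are in negation normal form, and $\mathfrak A\models_X\varphi$ is defined as follows.

- A literal holds if every $s\in X$ satisfies it.
- $\psi\wedge\theta$ holds if both conjuncts do.
- $\psi\vee\theta$ holds if $X=Y\cup Z$, where $Y$ satisfies $\psi$ and $Z$ satisfies $\theta$.
- $\exists x\psi$ holds if each $s\in X$ can be given a nonempty set of values for $x$ so that the resulting team satisfies $\psi$. For $\forall x\psi$, each $s$ is given all values.
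- The inclusion atom $\bar x\subseteq\bar y$ holds if $X(\bar x)\subseteq X(\bar y)$.
- The anonymity atom $\bar x\,\Upsilon\,\bar y$ holds if each $s\in X$ agrees with some $s'\in X$ on $\bar x$ but not on $\bar y$.
- The constancy atom ${=}(x)$ holds if $|X(x)|\le1$. We write ${=}(\bar x)$ for the conjunction of the atoms ${=}(x_i)$.

We denote this logic by $\mathcal I$ and call its formulas *block-free*. A sentence is true if $\{\emptyset\}$ satisfies it. The empty team satisfies every formula. First-order formulas hold in a team iff they hold at each of its assignments. Satisfaction is *local*: it depends only on the restriction of the team to the free variables.

For first-order $\alpha$, put $\theta{\upharpoonright}\alpha:=\neg\alpha\vee(\alpha\wedge\theta)$. This formula holds in $X$ iff $\theta$ holds in $\{s\in X:\mathfrak A\models_s\alpha\}$.

### 2.2 Block disjunctions

**Definition 1** ([Durand et al., 2022]). An *$x$-block* of $X$ is a subteam $\{s\in X:s(x)\in P\}$ with $P\subseteq A$. The formula $\psi\vee^b_x\theta$ holds in $X$ if $X$ is the union of two $x$-blocks satisfying $\psi$ and $\theta$ respectively. For $\psi\vee_x\theta$, the blocks must also be disjoint.

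The two sets defining the blocks can be chosen to cover $A$, and in the strict case to partition it. We count $x$ as free in both formulas. Locality then persists, since taking an $x$-block commutes with deleting other variables.

Let $\mathcal B$ be the extension of $\mathcal I$ by both connectives. Let $\mathcal B_{a,b}$ consist of its formulas with at most $a$ strict and $b$ lax block disjunctions. Model checking always refers to a fixed formula, with the structure and the team as input.

**Example 2.** Let $\beta:=(x=y\ \vee^b_y\ x\ne y)$. For a loopless graph $(V,E)$, consider the team
$$X=E\cup\{(v,v):v\in V\}$$
on the variables $x,y$. The $x$-block defined by $P$ satisfies $\beta$ iff it does not contain both $(v,v)$ and some $(u,v)$ with $u\ne v$. This says that $P$ is independent. Hence $X$ satisfies $\beta\vee^b_x\beta\vee^b_x\beta$ iff the graph is 3-colourable.

Moreover, $\{(0,0)\}$ and $\{(1,0)\}$ satisfy $\beta$, but their union does not. So no dual-Horn formula describes the teams satisfying $\beta$.

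The example refutes the dual-Horn translation in Section 4.1 of [Durand et al., 2022] and, unless P = NP, the polynomial time bound derived from it. We refer throughout to the arXiv version of April 2022. Its rule $(\vee^b_x.1)$ equates the propositional variables $X_j[s]$ and $X_j[s']$ whenever $s(x)=s'(x)$, even if $s'$ is outside the team $X_i$ being split. The correct clause is $X_j[s]\wedge X_i[s']\to X_j[s']$, which is not dual-Horn. The translation of block-free formulas is unaffected.

### 2.3 Colourings, fixed points and satisfiability

**Definition 3.** Let $Q$ be a set of $q$ colours, with a new unary relation symbol $C_c$ for each $c\in Q$. A colouring $\chi:A\to Q$ interprets $C_c$ as $\chi^{-1}(c)$. We write $\mathfrak A\models_X\exists^q\psi$ if $(\mathfrak A,\chi)\models_X\psi$ for some $\chi$. For a logic $\mathcal L$, the class $\exists^q\mathcal L$ consists of these expressions with $\psi\in\mathcal L$.

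Colours can be merged, so $\exists^q\mathcal L$ grows with $q$ for the logics considered here.

Consider a propositional formula with a free variable $X[s]$ for each assignment $s$ to the free variables of $\varphi$, and possibly with further existentially quantified variables. It *represents* $\varphi$ on $\mathfrak A$ if its models are exactly the teams satisfying $\varphi$. We use two known results.

**Proposition 4.**

1. *Sentences of $\mathcal I$ and of LFP define the same classes of finite structures* [Galliani and Hella, 2013].
2. *A fixed block-free formula with $k$ constancy atoms is represented on $\mathfrak A$ by a disjunction of $n^k$ dual-Horn formulas, computable in polynomial time* [Durand et al., 2022].

Item 1 is published for inclusion atoms alone, and the other atoms are removed in the standard way. The atom $\bar x\,\Upsilon\,\bar y$ is equivalent to $\exists\bar z(\bar z\ne\bar y\wedge\bar x\bar z\subseteq\bar x\bar y)$. Each occurrence of ${=}(x)$ can be replaced by $x=c$ for a new constant $c$, which is then quantified existentially in LFP.

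## 3 Modular translations between block disjunctions and colourings

We always rename bound variables so that no variable is quantified twice or is both free and bound.

**Definition 5.** The numbers $w_x(\varphi)$ are given by Figure 1. The *weight* of $\varphi$ is $w(\varphi)=\prod_xw_x(\varphi)$, where $x$ ranges over the variables that index a block disjunction in $\varphi$.

| $\varphi$ | $w_x(\varphi)$ |
|---|---|
| literal or atom | $1$ |
| $\exists y\psi$, $\forall y\psi$ | $w_x(\psi)$ |
| $\psi\vee_x\theta$ | $w_x(\psi)+w_x(\theta)$ |
| $\psi\vee^b_x\theta$ | $w_x(\psi)+w_x(\theta)+w_x(\psi)w_x(\theta)$ |
| any other connective applied to $\psi,\theta$ | $w_x(\psi)w_x(\theta)$ |

*Figure 1: The weight rules. The last line includes block disjunctions on other variables.*

A *pattern* $T$ is a term built from distinct placeholders with $\wedge$, $\vee$ and block disjunctions. Its weight is computed by treating the placeholders as atoms. Let $\mathcal B[T]$ consist, up to renaming of variables, of the formulas
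$$Q_1y_1\cdots Q_my_m\big(\varphi_0\wedge T(\varphi_1,\dots,\varphi_r)\big),$$
where each $Q_i$ is $\exists$ or $\forall$ and each $\varphi_i$ is block-free. All these formulas have weight $w(T)$. The main theorem says that nothing else about $T$ matters.

**Theorem 6.** *Let $T$ be a pattern of weight $q$. The following define the same properties of structures and teams:*

1. *the formulas of $\mathcal B$ of weight at most $q$;*
2. *the formulas of $\mathcal B[T]$;*
3. *the expressions of $\exists^q\mathcal I$.*

*For sentences, all three are equivalent to $\exists^q\mathrm{LFP}$.*

**Corollary 7.** *Let $q=2^a3^b$. Then $\mathcal B_{a,b}$ is equivalent to $\exists^q\mathcal I$, and for sentences to $\exists^q\mathrm{LFP}$.*

*Proof.* Positive integers satisfy $i+j\le2ij$ and $i+j+ij\le3ij$. By induction, formulas of $\mathcal B_{a,b}$ have weight at most $q$. The pattern that conjoins $a$ strict and $b$ lax block disjunctions of placeholders has weight exactly $q$. ∎

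**Example 8.** A strict block disjunction of $m$ placeholders on one variable has weight $m$, so every positive integer is a weight. The lax version has weight $2^m-1$. For $m=2$, the three colours say that a value goes left, goes right, or goes to both sides. Literals can keep a value out of a side, and inclusion atoms can force it in.

A graph is 6-colourable iff its vertices can be divided into three sets inducing bipartite graphs. Bipartiteness is definable in LFP, so one lax block disjunction suffices for 6-colourability.

### 3.1 The proof of Theorem 6

We regard a formula or pattern as a tree. An *$x$-node* is a block disjunction on $x$. A *run* gives each node $\nu$ a team $X_\nu$, so that the semantic rule of every inner node is obeyed. It is *successful* if each leaf formula holds in its team. Thus a team satisfies a formula iff it is the root team of a successful run. By locality, we assume that no bound variable lies in the domain of the root team.

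**Selections.** An *$x$-selection* is a set of nodes obtained from the top down as follows.

- The root is selected.
- At a selected strict $x$-node, exactly one child is selected.
- At a selected lax $x$-node, one or both children are selected.
- At any other selected node, all children are selected.

The rules of Figure 1 count the $x$-selections. Each selected node lies on a path to a selected leaf, so a selection is determined by its leaves.

As colours we take the tuples $c=(c_x)_x$, with one $x$-selection $c_x$ for each block variable $x$. The size of this set $Q$ is the weight.

**Lemma 9.** *Suppose that teams $X_\nu$ obey the rules at all inner nodes other than block disjunctions. They form a run iff there is a colouring $\chi:A\to Q$ such that*
$$X_\mu=\{s\in X_\nu:\mu\in\chi(s(x))_x\}\tag{1}$$
*for every $x$, every $x$-node $\nu$ and each child $\mu$ of $\nu$.*

*Proof.* Assume (1). For each block variable $x$ we claim that
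$$s\in X_\nu\text{ and }x\in\mathrm{dom}(s)\quad\Longrightarrow\quad\nu\in\chi(s(x))_x.\tag{2}$$
The variable $x$ enters the domain at the root or just below its quantifier. No $x$-node lies above that node, so it belongs to every $x$-selection. Further down, the value of $x$ never changes. Property (2) passes through $x$-nodes by (1), and through other nodes because all their children are selected.

By (2), each assignment at an $x$-node is sent to at least one child, and to exactly one if the node is strict. The teams in (1) are $x$-blocks, so we have a run.

Conversely, take a run. At each $x$-node $\nu$, choose sets $P_\nu,R_\nu$ that define the two blocks and cover $A$, disjointly if $\nu$ is strict. Build $\chi(a)_x$ from the top down: at a selected $x$-node $\nu$, select the left child iff $a\in P_\nu$ and the right child iff $a\in R_\nu$. The same induction gives (2), and (1) follows. ∎

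**From block disjunctions to colourings.** Let $\varphi\in\mathcal B$. For a child $\mu$ of an $x$-node, put
$$S_\mu:=\bigvee_{c:\,\mu\in c_x}C_c(x).$$
Define $\varphi^*$ recursively. An $x$-node with children $\mu,\mu'$ and operands $\psi,\theta$ becomes
$$(\psi^*{\upharpoonright}S_\mu)\wedge(\theta^*{\upharpoonright}S_{\mu'}).$$
All other constructs are kept. Under a colouring $\chi$, the block-free formula $\varphi^*$ evaluates the operands on exactly the teams in (1). Lemma 9 therefore gives $\varphi\equiv\exists^{w(\varphi)}\varphi^*$.

**From colourings to block disjunctions.** Fix a pattern $T$ with colour set $Q$, and an expression $\exists^q\psi$ of $\exists^q\mathcal I$. We shall store the colour classes in the team and use $T$ to test that they are disjoint. The test is reliable only when every colour occurs. The next lemma makes this sufficient.

**Lemma 10.** *There is a block-free $\psi'$, with the free variables of $\psi$ and only positive occurrences of colour symbols, such that the following hold for all $\mathfrak A$ and all nonempty $X$.*

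1. *If $\mathfrak A\models_X\exists^q\psi$, then $\mathfrak A\models_X\exists^q\psi'$.*
2. *Let $(G_c)_{c\in Q}$ be subsets of $A$ that are pairwise disjoint or include an empty set. If $(\mathfrak A,\bar G)\models_X\psi'$, then $\mathfrak A\models_X\exists^q\psi$.*

*Proof.* Replace each $\neg C_d(y)$ in $\psi$ by $\bigvee_{c\ne d}C_c(y)$. We set aside elements $p_c$ and record their intended colours in new variables $t_{c,d}$. Put
$$E_d(y):=\bigvee_c(y=p_c\wedge t_{c,d}=p_c),\qquad D_d(y):=E_d(y)\vee\Big(C_d(y)\wedge\bigwedge_cy\ne p_c\Big).$$
Let $\pi$ be a first-order formula, positive in the colour symbols, stating that

- each $p_c$ satisfies exactly one $E_d$;
- the sets $C_d$ cover the universe;
- the elements $p_c$ list the universe, or $C_c(p_c)$ holds for every $c$.

Let $\psi[D/C]$ result from substituting $D_d$ for $C_d$ in $\psi$, and set
$$\psi':=\exists\bar p\,\exists\bar t\,\big({=}(\bar p\bar t)\wedge\pi\wedge\psi[D/C]\big).$$

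For item 1, let $\chi$ witness $\exists^q\psi$. If $n\ge q$, choose distinct elements $p_c$ and recolour $p_c$ with $c$. Otherwise let the $p_c$ list $A$ and keep the colouring. In both cases take $t_{c,d}=p_c$ exactly when the original colour of $p_c$ is $d$. Then $\pi$ holds, and $D_d$ defines $\chi^{-1}(d)$.

For item 2, the values of $\bar p\bar t$ are constant, so it suffices to show that the formulas $D_d$ define a colouring. This is clear if the $p_c$ list $A$. Otherwise $\pi$ makes every $G_c$ nonempty. The sets $G_c$ are then disjoint and cover $A$, and again each element satisfies exactly one $D_d$. ∎

We now build the test. Rename the block variables $\bar x$ of $T$ to be new. Take further new variables $e_0,e_1,u$ and $\bar v=(v_c)_{c\in Q}$, and a variable $z_\nu$ for each ordinary $\vee$-node $\nu$ of $T$. Let $\langle c\rangle$ be the tuple with $e_1$ in position $c$ and $e_0$ elsewhere.

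A *store* is a nonempty team $Y$ whose domain contains $e_0e_1u\bar v$ but none of $\bar x\bar z$, and in which $e_0$ and $e_1$ have distinct constant values. It encodes the sets
$$G_c=\{s(u):s\in Y,\ s(\bar v)=s(\langle c\rangle)\}.$$

For each leaf $\ell$ of $T$, let $\tau_\ell$ be the conjunction of the following formulas:

- $z_\nu=e_0$ for each $\vee$-node $\nu$ with $\ell$ in its left subtree, and $z_\nu\ne e_0$ for each with $\ell$ in its right subtree;
- $(u\subseteq x){\upharpoonright}(\bar v=\langle c\rangle)$ for all $x,c$ with $\ell\in c_x$;
- $(u\ne x){\upharpoonright}(\bar v=\langle c\rangle)$ for all $x,c$ with $\ell\notin c_x$.

Put $\tau:=\forall\bar x\,\forall\bar z\ T((\tau_\ell)_\ell)$.

**Lemma 11.** *Let $Y$ be a store encoding $(G_c)_{c\in Q}$.*

1. *If the sets $G_c$ are the classes of a colouring, then $\mathfrak A\models_Y\tau$.*
2. *If $\mathfrak A\models_Y\tau$ and no $G_c$ is empty, then the sets $G_c$ are pairwise disjoint.*

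*Proof.* Consider runs of $T$ with root team $Y\times A^{\bar x\bar z}$. Call a run *guided* if every $\vee$-node $\nu$ sends the assignments with $z_\nu=e_0$ only to the left and the others only to the right. An assignment at a node always reaches some leaf of its subtree. The literals on $\bar z$ therefore force every successful run to be guided.

Take a guided run satisfying (1) for a colouring $\chi$. Its leaf teams are products
$$X_\ell=Y\times\prod_xP_{x,\ell}\times Z_\ell,\qquad P_{x,\ell}=\{a:\ell\in\chi(a)_x\},$$
where $Z_\ell\ne\emptyset$ is the set of values of $\bar z$ allowed by $\tau_\ell$. If $X_\ell$ is nonempty, the second group of conjuncts says that $G_c\subseteq P_{x,\ell}$, and the third says that $G_c\cap P_{x,\ell}=\emptyset$. Hence a nonempty $X_\ell$ satisfies $\tau_\ell$ exactly when
$$\ell\in c_x\iff\ell\in\chi(a)_x\qquad\text{for all }x,\text{ all }c,\text{ and all }a\in G_c.\tag{3}$$

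For item 1, let $\chi$ be the colouring with classes $G_c$. By Lemma 9 it determines a guided run. Condition (3) holds at every leaf, so the run is successful.

For item 2, take a successful run and a colouring $\chi$ given by Lemma 9. We first show that no leaf team is empty. Fix a leaf $\ell$. Choose $c$ so that, for every $x$, the selection $c_x$ takes only the child leading to $\ell$ at each $x$-node above $\ell$. Choose $a\in G_c$. Let $s$ be an assignment of the root team that gives every block variable the value $a$ and has $s(\bar z)\in Z_\ell$.

Suppose that $s\notin X_\ell$. Let $\nu$ be the last node on the path to $\ell$ whose team contains $s$. It is not a conjunction, and by the choice of $s(\bar z)$ it is not an ordinary disjunction. So it is an $x$-node for some $x$, and $s$ reaches a leaf $\ell'$ in its other subtree. Then $X_{\ell'}\ne\emptyset$ and $\ell'\in\chi(a)_x$, whereas $\ell'\notin c_x$. This contradicts (3).

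Thus (3) holds at all leaves. Selections are determined by their leaves, so $a\in G_c$ implies $c=\chi(a)$. The sets $G_c$ are therefore disjoint. ∎

It remains to read colours from the store. As in [Galliani and Hella, 2013], inclusion atoms give positive access to a relation kept in the team. Obtain $\psi^\dagger$ from $\psi'$ by replacing each $C_c(y)$ with $y\langle c\rangle\subseteq u\bar v$. Define
$$\Phi:=\exists e_0e_1u\bar v\ \forall\bar x\bar z\ \Big({=}(e_0e_1)\wedge e_0\ne e_1\wedge\psi^\dagger\wedge T((\tau_\ell)_\ell)\Big).$$
This formula belongs to $\mathcal B[T]$. By locality, a nonempty team $X$ satisfies it iff $X$ extends to a store satisfying $\psi^\dagger$ and $\tau$.

Suppose that $\mathfrak A\models_X\exists^q\psi$. By Lemma 10, $(\mathfrak A,\chi)\models_X\psi'$ for some colouring $\chi$. Let $H$ be a store with domain $e_0e_1u\bar v$ that encodes the classes of $\chi$. Multiplying every team in a successful run of $\psi'$ by $H$ gives a successful run of $\psi^\dagger$ on $X\times H$. This store satisfies $\tau$ by Lemma 11, so $X$ satisfies $\Phi$.

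Conversely, let $Y$ be a store extending $X$ that satisfies $\psi^\dagger$ and $\tau$. Every assignment in a run of $\psi^\dagger$ agrees on $e_0e_1u\bar v$ with a member of $Y$. So wherever $y\langle c\rangle\subseteq u\bar v$ holds in the run, all values of $y$ lie in $G_c$. A successful run of $\psi^\dagger$ is thus a successful run of $\psi'$ in $(\mathfrak A,\bar G)$, and locality gives $(\mathfrak A,\bar G)\models_X\psi'$. By Lemma 11, the sets $G_c$ are disjoint or include an empty set. Lemma 10 now gives $\mathfrak A\models_X\exists^q\psi$.

Both expressions hold in the empty team, so $\Phi\equiv\exists^q\psi$. Neither translation introduces free variables. The statement about sentences therefore follows from Proposition 4. This proves Theorem 6. ∎

## 4 Deriving hierarchies and complexity bounds from the weights

### 4.1 The hierarchy of weights

Write $\mathcal L\le\mathcal L'$ if every formula of $\mathcal L$ has an equivalent in $\mathcal L'$.

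**Theorem 12.** *For every $q\ge1$, some property of undirected graphs is definable in $\exists^{q+1}\mathrm{FO}$ but not in $\exists^q\mathrm{LFP}$. Consequently,*
$$\mathcal B[T]\le\mathcal B[T']\iff w(T)\le w(T'),\qquad\mathcal B_{a,b}\le\mathcal B_{a',b'}\iff2^a3^b\le2^{a'}3^{b'}.$$
*Both equivalences hold for formulas, and also for sentences over graphs.*

By unique factorization, no two of the fragments $\mathcal B_{a,b}$ coincide. For instance, two lax block disjunctions are strictly stronger than three strict ones and strictly weaker than four. The proof adapts the pigeonhole argument of Otto [1995] to grids with interchangeable rows, where it also works against fixed points.

*Proof.* Consider the graphs that have a colouring with $q+1$ colours in which every monochromatic edge lies opposite a non-monochromatic edge in some induced 4-cycle. This property is in $\exists^{q+1}\mathrm{FO}$.

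Let $K_{m,h}^{\square}$ be the graph on $[m]\times[h]$ in which distinct vertices are adjacent if they share a row or a column. Its induced 4-cycles are the rectangles. So it has the property iff some $m\times h$ matrix over $q+1$ symbols has distinct rows and distinct columns. For $m=(q+1)^h$, the graph $K_{m,h}^{\square}$ has the property and $K_{m+1,h}^{\square}$ does not.

Suppose that $\exists^q\theta$ defines the property, with $\theta\in\mathrm{LFP}$. For some $k$, the sentence $\theta$ cannot distinguish finite structures on which Duplicator wins the infinite $k$-pebble game [Libkin, 2004]. Choose $h\ge2$ with $m=(q+1)^h\ge kq^h$, and a $q$-colouring of $K_{m,h}^{\square}$ satisfying $\theta$. At least $k$ rows carry the same word of colours. Colour $K_{m+1,h}^{\square}$ by adding one more such row.

Duplicator always answers in the same column, and maintains a bijection between the pebbled rows that preserves their words. This is possible because each word occurs equally often in the two graphs or at least $k$ times in both. Hence the larger coloured graph satisfies $\theta$, a contradiction. The remaining claims follow from Theorem 6 and Corollary 7. ∎

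This separation uses the inability of LFP to count. If the vocabulary may depend on $q$, counting does not make up for a missing colour either. Let $C^\omega_{\infty\omega}$ denote finite-variable infinitary logic with counting.

**Theorem 13.** *For every $q\ge1$, there is a constraint satisfaction problem with $q+1$ values and two relations of arity $3(q+1)$ that is not definable in $\exists^qC^\omega_{\infty\omega}$. It is definable by a sentence of weight $q+1$.*

We modify the construction of Cai et al. [1992], in the form used by Atserias and Dawar [2019]. We need the following fact from the latter paper. For every $k$, there is an unsolvable system of equations $x+y+z=i$ over $\mathbb F_2$, each on three distinct variables, with a nonempty family $\mathcal H$ of partial assignments such that:

- no member of $\mathcal H$ violates an equation;
- $\mathcal H$ is closed under restrictions;
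- each member defined on fewer than $k$ variables extends, within $\mathcal H$, to any further variable.

*Proof.* Put $r=q+1$, and write $|\pi|\in\mathbb F_2$ for the parity of a permutation of $[r]$. The problem has relations $R_0,R_1$ of arity $3r$. It asks for an $r$-colouring under which each tuple in $R_j$ reads as three permutations whose parities sum to $j$. It belongs to $\exists^r\mathrm{FO}$, so Theorem 6 gives the last claim.

For a system $E$, let $\mathfrak A(E)$ have elements $(x,1),\dots,(x,r)$ for each variable $x$. Write $x^\pi=((x,\pi(1)),\dots,(x,\pi(r)))$. For each equation $x+y+z=i$ and all permutations $\pi_1,\pi_2,\pi_3$, put
$$x^{\pi_1}y^{\pi_2}z^{\pi_3}\in R_{i+|\pi_1|+|\pi_2|+|\pi_3|}.$$
These constraints say that the elements over $x,y,z$ are coloured by permutations $\rho_x,\rho_y,\rho_z$ with $|\rho_x|+|\rho_y|+|\rho_z|=i$. So $\mathfrak A(E)$ is a positive instance iff $E$ is solvable.

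Suppose that $\exists^q\theta$ defines the problem, where $\theta$ has $k$ variables. Take $E$ and $\mathcal H$ as above, and let $E_0$ be $E$ with all right-hand sides set to zero. Some $q$-colouring $\chi$ of $\mathfrak A(E_0)$ satisfies $\theta$. For each $x$, two of the $q+1$ elements over $x$ have the same colour. Let $\sigma_x$ be the transposition exchanging them.

We give Duplicator a strategy in the bijective $k$-pebble game on $(\mathfrak A(E_0),\chi)$ and $(\mathfrak A(E),\chi)$. She maintains some $h\in\mathcal H$, defined on the variables that have a pebbled element, so that pebbles over $x$ correspond under $\sigma_x^{h(x)}$. When a pair of pebbles is lifted, she restricts $h$ accordingly. For each $x$ she then chooses an extension $h_x\in\mathcal H$ defined at $x$, and plays the bijection that acts over $x$ as $\sigma_x^{h_x(x)}$. If Spoiler plays over $x$, she continues with $h_x$.

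The pebbled map preserves colours and equality. It also preserves, in both directions, the property of being a tuple of the form $x^\pi$. If a pebbled tuple $x^{\pi_1}y^{\pi_2}z^{\pi_3}$ comes from the equation $x+y+z=i$ of $E$, the map changes its total parity by $h(x)+h(y)+h(z)=i$. So the tuple lies in $R_j$ in $\mathfrak A(E_0)$ iff its image lies in $R_j$ in $\mathfrak A(E)$.

Duplicator wins, so the two coloured structures agree on $\theta$ [Hella, 1996]. Then $\mathfrak A(E)$ is accepted although $E$ is unsolvable, a contradiction. ∎

### 4.2 Optimal translations to SAT

We can now repair the translation of [Durand et al., 2022]. The lower bound below counts the closed families needed to cover a team property, in the spirit of the dimension method of Hella et al. [2024].

**Theorem 14.**

1. *A fixed formula of weight $q$ with $k$ constancy atoms is represented on $\mathfrak A$ by a disjunction of $q^nn^k$ dual-Horn formulas. Each is computable in polynomial time from $\mathfrak A$ and its index. Model checking is therefore in NP, and takes deterministic time $q^nn^{O(1)}$.*
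2. *For each pattern $T$ of weight $q$, some $\varphi\in\mathcal B[T]$ over the empty vocabulary has the following property. If $n\ge q$, every disjunction of Horn, dual-Horn, 2-CNF and affine formulas representing $\varphi$ has at least $q^{n-1}/2$ disjuncts. This holds whatever their size and number of auxiliary variables.*

*Proof.* For item 1, apply Proposition 4 to $\varphi^*$ under each colouring. Passing to $\varphi^*$ adds no constancy atoms.

For item 2, let $\bar y,\bar y',\bar z$ be triples of variables. Apply Theorem 6 to
$$\exists^q\ \exists\bar p\,\Big({=}(\bar p)\wedge\bigwedge_{i=1}^3\bigvee_c\big(C_c(y_i)\wedge z_i=p_c\big)\wedge\forall\bar y'\,(\bar y'\subseteq\bar y)\Big).$$
The nonempty teams on $\bar y\bar z$ that satisfy the resulting formula are exactly
$$X_f=\{(a_1,a_2,a_3,f(a_1),f(a_2),f(a_3)):a_1,a_2,a_3\in A\},$$
where $f:A\to A$ takes at most $q$ values. Choosing $a_i$ with $g(a_i)\ne f_i(a_i)$ shows that
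$$g\notin\{f_1,f_2,f_3\}\quad\Longrightarrow\quad X_g\not\subseteq X_{f_1}\cup X_{f_2}\cup X_{f_3}.\tag{4}$$

Fix a set of $q$ values, and fix the value at one point $a_0$. This leaves $q^{n-1}$ functions. Suppose that one disjunct accepts $X_{f_1},X_{f_2},X_{f_3}$ for three distinct such functions.

According to its type, the models of the disjunct are closed under coordinatewise ternary conjunction, disjunction, majority or exclusive or [Schaefer, 1978]. Existential quantification preserves this closure. Apply the operation to the three teams. The result is a satisfying team contained in their union. It is nonempty, since all three contain the same assignment with $\bar y=(a_0,a_0,a_0)$. By (4), it equals one of the $X_{f_i}$.

By (4) again, each of the three teams has an assignment that lies in neither of the others. The operation is symmetric, so its result contains all three of these assignments or none. But $X_{f_i}$ contains exactly one. Hence each disjunct accepts at most two of the $q^{n-1}$ teams. ∎

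### 4.3 Ordered structures and the cost of model checking

For real $c\ge0$, let $\mathrm N(c)$ be the class of properties of ordered structures, over any vocabulary, that are accepted in nondeterministic polynomial time with at most $cn+O(\log n)$ binary guesses.

We use two standard hypotheses on deterministic algorithms for formulas with $n$ variables [Impagliazzo and Paturi, 2001]. The exponential time hypothesis (ETH) says that, for some $\delta>0$, 3-SAT cannot be solved in time $2^{\delta n}n^{O(1)}$. The strong version (SETH) says that for every $\delta<1$ the same is true of $k$-SAT for some $k$.

**Theorem 15.** *Let $T$ be a pattern of weight $q\ge2$.*

1. *On ordered structures, the sentences of $\mathcal B[T]$ define exactly $\mathrm N(\log_2q)$. Some of them have NP-complete model checking.*
2. *Assume SETH. For every real $q'$ with $1\le q'<q$, some sentence of $\mathcal B[T]$ cannot be checked in time $(q')^nn^{O(1)}$.*
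3. *On ordered structures, with all vocabularies allowed, either different weights always give different classes of properties, or all weights greater than 1 give the same class and ETH fails.*

*Proof.* LFP captures polynomial time on ordered structures, by the Immerman–Vardi theorem [Libkin, 2004]. On such a structure a $q$-colouring is a number below $q^n$, and $O(\log n)$ further guesses can be searched exhaustively. Theorem 6 thus gives the first claim.

For the rest we rescale the universe. Fix a rational $\lambda>0$. An ordered structure of size $n$ can be coded by one of size $\lceil\lambda n\rceil+1$, by writing its binary description into a relation of sufficiently large fixed arity. Codes can be produced, recognized and decoded in polynomial time. If $\Pi^\lambda$ denotes the coded version of a property $\Pi$, then
$$\Pi\in\mathrm N(\lambda c)\iff\Pi^\lambda\in\mathrm N(c).\tag{5}$$

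Regard a $k$-CNF formula as an ordered structure on its variables, with one relation for each sequence of signs. Then $k$-SAT is in $\mathrm N(1)$. If $\lambda\log_2q\ge1$, its coded version is defined by a sentence of $\mathcal B[T]$, by (5). Taking $k=3$ completes item 1.

For item 2, choose $\lambda$ with $\lambda\log_2q'<1\le\lambda\log_2q$. If all these sentences could be checked in the stated time, every $k$-SAT would be solvable in time $2^{\delta n}n^{O(1)}$ with the same $\delta=\lambda\log_2q'<1$.

For item 3, suppose that two weights give the same class. Then $\mathrm N(c')=\mathrm N(c)$ for some $0\le c<c'$. By (5), $\mathrm N(\lambda c')=\mathrm N(\lambda c)$ for every rational $\lambda>0$. Fix $\rho$ with $c/c'<\rho<1$. For each $d>0$ there is a rational $\lambda$ with $d\le\lambda c'$ and $\lambda c\le\rho d$. Hence $\mathrm N(d)\subseteq\mathrm N(\rho d)$. Iterating shows that all the classes $\mathrm N(d)$ with $d>0$ coincide. In particular, 3-SAT is solvable in time $2^{\delta n}n^{O(1)}$ for every $\delta>0$. ∎

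Some assumption is needed to separate weights on ordered structures, since P = NP would collapse them all. Item 1 also affects the counting and enumeration bounds stated for this logic. A sentence has one nonempty satisfying team with empty domain if it is true, and none otherwise. Enumeration with polynomial delay would therefore imply P = NP, and counting in #P would imply UP = NP.

### 4.4 Tractable outermost patterns

The simulation in Theorem 6 lets quantifiers prepare the team that $T$ splits. In a horizontal decomposition, it is the input team itself that is split. Here part of the tractability claim survives.

Call a pattern *aligned* if it has no strict block disjunction, and every ancestor of a $\vee^b_x$-node is a conjunction or another $\vee^b_x$-node on the same variable.

**Theorem 16.** *If $T$ is aligned, then model checking for $T(\varphi_1,\dots,\varphi_r)$ is in polynomial time for all block-free $\varphi_1,\dots,\varphi_r$. Otherwise it is NP-complete for some quantifier-free block-free operands.*

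*Proof.* Let $T$ be aligned and let $X$ be the input team. In every run, the team at an $x$-node $\nu$ is an $x$-block of $X$. Its own $x$-blocks are therefore the $x$-blocks of $X$ that it contains. If $\mu_1,\mu_2$ are the children of $\nu$, the rule at $\nu$ is expressed by
$$X_\nu[s]\leftrightarrow X_{\mu_1}[s]\vee X_{\mu_2}[s]\qquad\text{for all }s,$$
$$X_{\mu_i}[s]\leftrightarrow X_{\mu_i}[s']\qquad\text{for }i=1,2\text{ and }s,s'\in X\text{ with }s(x)=s'(x).$$
This is the rule of Durand et al. with its block constraints restricted to $X$, as in their Section 4.5. The clauses are dual-Horn. Fix the root team by unit clauses, translate conjunctions by equalities between teams, and apply Proposition 4 to the maximal block-free subformulas. We obtain polynomially many dual-Horn formulas, each decidable in polynomial time.

Now suppose that $T$ is not aligned. Filling all leaves of a subpattern with one literal gives a formula equivalent to that literal. A true literal is neutral for conjunction, and a false one is neutral for every kind of disjunction. Put $\theta_i:=L_i(y)\wedge u\subseteq v$ for $i=1,2$, where $L_1,L_2,O$ are unary symbols. Suitable operands then make $T$ equivalent to one of
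$$\theta_1\vee_x\theta_2,\qquad O(y)\vee(\theta_1\vee^b_x\theta_2),\qquad O(y)\vee^b_y(\theta_1\vee^b_x\theta_2),$$
with $x,y,u,v$ distinct.

We reduce from set splitting, which Hella et al. [2019] used for the ordinary strict disjunction. Given $S_1,\dots,S_m\subseteq V$, this NP-complete problem asks for two disjoint sets $H_1,H_2\subseteq V$ that each meet every $S_j$.

We describe assignments by their values on $(x,u,v)$. Each assignment gets its own value of $y$, so that $L_1,L_2,O$ act as labels on assignments and $\vee^b_y$ acts as $\vee$. Take new elements $d_1,d_2,*$. For each $i$ and $j$, include a *demand* $(d_i,j,*)$ labelled $L_i$ only.

For the first formula, also include a *supply* $(a,j,j)$ for each $j$ and $a\in S_j$, labelled both $L_1$ and $L_2$. The side satisfying $\theta_i$ must contain the demands labelled $L_i$. It then satisfies $u\subseteq v$ iff its $x$-values meet every $S_j$. Thus the formula holds iff $H_1$ and $H_2$ exist.

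For the other two formulas, include two copies of each supply instead, one labelled $L_1,O$ and one labelled $L_2,O$. The labels force the sides satisfying $\theta_1$ and $\theta_2$ to be disjoint. As they are $x$-blocks of one team, their sets of $x$-values are disjoint. The demands force both sets to meet every $S_j$.

Conversely, given $H_1$ and $H_2$, send to $\theta_i$ its demands and the supplies labelled $L_i$ with $a\in H_i$. Send all remaining supplies to $O(y)$. This is a successful run. Membership in NP follows from Theorem 14. ∎

## References

[Atserias and Dawar, 2019] A. Atserias and A. Dawar. Definable inapproximability: new challenges for duplicator. *Journal of Logic and Computation*, 29, 2019.

[Cai et al., 1992] J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.

[Durand et al., 2022] A. Durand, J. Kontinen and J. Väänänen. Modular SAT-based techniques for reasoning tasks in team semantics. arXiv preprint, April 2022.

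[Ebbing et al., 2017] J. Ebbing, L. Hella, P. Lohmann and J. Virtema. Boolean dependence logic and partially-ordered connectives. *Journal of Computer and System Sciences*, 88, 2017.

[Galliani, 2012] P. Galliani. Inclusion and exclusion dependencies in team semantics: on some logics of imperfect information. *Annals of Pure and Applied Logic*, 163, 2012. arXiv:1106.1323.

[Galliani and Hella, 2013] P. Galliani and L. Hella. Inclusion logic and fixed point logic. In *CSL*, 2013. arXiv:1304.4267.

[Galliani et al., 2013] P. Galliani, M. Hannula and J. Kontinen. Hierarchies in independence logic. In *CSL*, 2013. arXiv:1304.4391.

[Hannula, 2018] M. Hannula. Hierarchies in inclusion logic with lax semantics. *ACM Transactions on Computational Logic*, 19, 2018. arXiv:1401.3235.

[Hannula and Kontinen, 2015] M. Hannula and J. Kontinen. Hierarchies in independence and inclusion logic with strict semantics. *Journal of Logic and Computation*, 25, 2015. arXiv:1401.3232.

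[Hella, 1996] L. Hella. Logical hierarchies in PTIME. *Information and Computation*, 129, 1996.

[Hella et al., 2019] L. Hella, A. Kuusisto, A. Meier and J. Virtema. Model checking and validity in propositional and modal inclusion logics. *Journal of Logic and Computation*, 29, 2019. arXiv:1609.06951.

[Hella et al., 2024] L. Hella, K. Luosto and J. Väänänen. Dimension in team semantics. *Mathematical Structures in Computer Science*, 34, 2024.

[Impagliazzo and Paturi, 2001] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62, 2001.

[Libkin, 2004] L. Libkin. *Elements of Finite Model Theory*. Springer, 2004.

[Otto, 1995] M. Otto. A note on the number of monadic quantifiers in monadic $\Sigma^1_1$. *Information Processing Letters*, 53, 1995.

[Rönnholm, 2019] R. Rönnholm. The expressive power of $k$-ary exclusion logic. *Annals of Pure and Applied Logic*, 170, 2019. arXiv:1605.01686.

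[Sandu and Väänänen, 1992] G. Sandu and J. Väänänen. Partially ordered connectives. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 38, 1992.

[Schaefer, 1978] T. J. Schaefer. The complexity of satisfiability problems. In *STOC*, 1978.
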